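# Approximation Resistance in Multiagent Learning: Beating the Regret Guarantee of Uniform Play by a Constant Takes Exponential Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game with $n$ agents, $m$ actions each and utilities in $[0,1]$, an agent who plays uniformly at random has regret at most $1-1/m$. We prove that no fast uncoupled learning procedure improves this worst-case guarantee by a constant. For every $\delta>0$ there is a $c>0$ such that, for all $m\ge 2$ and all $n\ge n_0(\delta)$, agents who initially know only their own utilities need $m^{cn}$ bits of communication in the worst case to bring even their *average* regret down to $1-1/m-\delta$. For fixed $m$ and $\delta$, the same task is PPAD-hard when utilities are given by circuits. Assuming the PCP conjecture for PPAD, it is also PPAD-hard in graphical games of bounded degree. The proofs treat a poor approximate equilibrium as a short list of possible messages and show how to answer all of them at once.

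## 1. Introduction

How quickly agents can learn to play an equilibrium is a basic question about multiagent systems. Regret testing reaches equilibrium in large classes of games [10, 14], but it does so by exhaustive search. Hines and Larson [17] proposed a remedy called FRAME. Agents make their strategies and the maximum regret public, and they consult *experts* that suggest better strategies. The aim was to combine a guarantee for all games with a practical rate, particularly when there are more than two agents and more than two actions.

It is now known that the rate cannot always be practical. Babichenko and Rubinstein [4] showed that exponential communication is needed to reach regret $\epsilon$, for some small constant $\epsilon$. This leaves open how much progress good experts *can* guarantee. With ten actions, uniform play guarantees regret $0.9$ before anything has been learned. Could a well-chosen set of experts quickly reach $0.5$, or even $0.89$, in every game?

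We show that it cannot. For utilities in $[0,1]$ and any fixed $\delta>0$, consider the task of finding a joint strategy with average regret at most $1-1/m-\delta$.

- If each agent starts out knowing only its own utility function, the task needs $m^{\Omega(n)}$ bits of communication in the worst case, for every $m\ge2$ and $n\ge n_0(\delta)$. This is a fixed power of the size of the whole game. The bound is unconditional and allows randomization and unlimited computation.
- If the whole game is given by circuits and $m$ is fixed, the task is PPAD-hard. Under the PCP conjecture for PPAD [3], this is already so in graphical games of bounded degree.

The threshold $1-1/m$ is exact, since uniform play attains it. Håstad [16] showed that for some constraint satisfaction problems it is NP-hard to beat a random assignment, a property now called *approximation resistance*. Our results establish the analogous property for Nash equilibrium.

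Section 2 gives the model. Section 3 reviews earlier lower bounds and proves the communication bound. Section 4 treats experts that can see the entire game. Section 5 concludes with open questions.

## 2. Background

This section defines games and regret, describes the communication model, and fixes some conventions.

### 2.1 Stage Games and Regret

A *stage game* has agents $1,\dots,n$. Each has the action set $[m]=\{1,\dots,m\}$ and a utility function $u_i:[m]^n\to[0,1]$. Let $\Delta$ be the set of distributions on $[m]$. Under a *joint strategy* $\sigma\in\Delta^n$ the agents draw their actions independently.

**Definition 1** *The regret of agent $i$ and the average regret are*
$$r_i(\sigma)=\max_{j\in[m]}u_i(j,\sigma_{-i})-u_i(\sigma),\qquad \bar r(\sigma)=\frac1n\sum_i r_i(\sigma).$$

An $\epsilon$-Nash equilibrium has $r_i\le\epsilon$ for every $i$, so lower bounds for reaching $\bar r\le\epsilon$ also apply to $\epsilon$-Nash equilibria. An agent who plays uniformly picks a best response with probability at least $1/m$, and so has regret at most $1-1/m$.

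### 2.2 Learning and Communication

In a *protocol*, each agent knows its own utility function and all agents share a random string. They take turns writing bits on a public board. At the end, agent $i$ chooses $\sigma_i$ as a function of what it knows. It need not announce $\sigma_i$.

A learning procedure is *uncoupled* if no agent has direct access to the utilities of the others. Such a procedure is a protocol in which the observed play and any other public signals are written on the board [6, 15].

### 2.3 Conventions

For $x\in\mathbb R^D$ we write $\|x\|=(\frac1D\sum_i x_i^2)^{1/2}$ and $|x|=\max_i|x_i|$. Lipschitz constants refer to $\|\cdot\|$. We write $\operatorname{clip}(x)=\min(1,\max(0,x))$.

Our reductions start from maps on $[0,1]^d$. A *constant* is a number that depends neither on $d$ nor on those maps. We often use the following fact about maps between spaces of dimension $\Theta(d)$. Suppose each output is a function of $O(1)$ inputs with Lipschitz constant $O(1)$, and each input affects $O(1)$ outputs. Then the map has Lipschitz constant $O(1)$.

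A *$\rho$-mixer* is a regular multigraph on $[d]$ in which any two sets of at least $\rho d$ vertices are joined by an edge. Thus all but $\rho d$ vertices have a neighbour in any given set of at least $\rho d$ vertices. Powers of expanders give $\rho$-mixers for every $d$, in polynomial time and with degree depending only on $\rho$ [18]. We write $\Gamma(v)$ for the list of neighbours of $v$.

## 3. Uncoupled Learning

We first discuss earlier work and state the lower bound. Sections 3.3 and 3.4 develop the tools, and Section 3.5 gives the proof.

### 3.1 Introduction

Hart and Mansour [15] proved exponential communication bounds for exact equilibria. Exponential query bounds for approximate equilibria were obtained by Babichenko [2] and Rubinstein [21]. The closest predecessor of our result is the following.

**Theorem 1 (Babichenko and Rubinstein [4])** *There is a constant $\epsilon>0$ such that, in $n$-agent games with two actions, a randomized protocol needs $2^{\Omega(n)}$ bits to give all but $\epsilon n$ agents regret at most $\epsilon$.*

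We build on a fixed point version of this theorem, for a problem that goes back to Roughgarden and Weinstein [20]. Given $\alpha,\beta:[0,1]^d\to[0,1]^d$, call $(x,x')$ an *$\epsilon$-solution* if
$$\|x-\alpha(x')\|\le\epsilon\quad\text{and}\quad\|x'-\beta(x)\|\le\epsilon .$$

**Theorem 2 (Ganor, Karthik and Pálvölgyi [12, Corollary 1.3])** *There are constants $\lambda\ge1$ and $\epsilon_0,c_0>0$ such that the following holds for all large even $d$. If Alice holds a $\lambda$-Lipschitz $\alpha$ and Bob holds a $\lambda$-Lipschitz $\beta$, then finding an $\epsilon_0$-solution with probability $2/3$ requires $2^{c_0d}$ bits.*

In [12] the parties hold Lipschitz maps $f,g:[0,1]^d\to[0,1]^{d/2}$ and seek an approximate fixed point of $(f,g)$. To obtain the form above, split vectors into halves and put $\alpha(x')=(f(x'),x'_2)$ and $\beta(x)=(x_1,g(x))$. An $\epsilon$-solution has $\|x-x'\|=O(\epsilon)$, so $x$ is an $O(\epsilon)$-approximate fixed point of $(f,g)$.

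Two obstacles separate Theorem 1 from the threshold $1-1/m$.

1. A reduction normally reads the value of a variable from the agents' strategies. At regret $1/2$ or more, the strategies need not determine even one bit (Section 3.2.1). They will determine only a list of possibilities, and the reader will not know which one is right.
2. If the agents are split between two parties, either party can make all of its own agents best respond. A sharp bound on average regret needs many parties, almost all of which must fail together.

### 3.2 The Lower Bound

**Theorem 3** *For every $\delta\in(0,1/2)$ there are $c>0$ and $n_0$ such that the following holds for all $m\ge2$ and $n\ge n_0$. For every randomized protocol that communicates at most $m^{cn}$ bits, there is an $n$-agent, $m$-action game with utilities in $[0,1]$ in which*
$$\Pr\Big[\bar r(\sigma)\le 1-\tfrac1m-\delta\Big]<m^{-cn}.$$

**Proof:** See Section 3.5. □

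By announcing rounded utility tables, the agents can reach any regret $\epsilon>0$ with $O(nm^n\log(2/\epsilon))$ bits. So, for fixed $m$ and $\epsilon>0$, the communication complexity is zero when $\epsilon\ge1-1/m$ and $m^{\Theta(n)}$ otherwise.

The theorem also limits how many agents can be satisfied. If $\bar r>1-1/m-\delta$, then at most a $(1/m+\delta)/(1-\delta)$ fraction of the agents have regret at most $\delta$. A random pure joint action already makes an expected fraction of at least $1/m$ best respond.

**Corollary 1** *Let $\delta,c,m,n$ be as in Theorem 3. Consider an uncoupled learning procedure in which at most $b\ge1$ bits become public in each round, and agents learn about one another only through these bits. Allow it a public advice string of $\lfloor\frac c3 n\log_2m\rfloor$ bits that may depend on the entire game. Then in some game, with probability at least $1-m^{-cn/3}$, each of the first $m^{cn/3}/b$ joint strategies has $\bar r>1-1/m-\delta$.*

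**Proof:** Guess the advice, and stop at a uniformly random one of those rounds. This is a protocol with at most $m^{cn}$ bits. Its success probability is at least $m^{-2cn/3}$ times that of the procedure. Now apply Theorem 3. □

The corollary covers FRAME and adaptive-FRAME with any experts that use only their own agent's utilities and public information, provided strategies and regrets are announced to finite precision. Some bound on precision is necessary, since one real number can encode a utility table.

#### 3.2.1 Example

Take any two games $u$ and $u'$ with the same action sets. By Kakutani's theorem there are joint strategies $\tau,\tau'$ such that, with $\sigma=(\tau+\tau')/2$, each $\tau_i$ is a best response to $\sigma_{-i}$ in $u$ and each $\tau_i'$ is a best response to $\sigma_{-i}$ in $u'$. Then $\sigma$ is a $1/2$-Nash equilibrium of both games, and it does not reveal which game is being played. For $m\ge3$ the threshold $1-1/m$ lies beyond this point.

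### 3.3 Minority Games

Fix $\gamma\in(0,1/2)$. For $y\in\Delta$ and $s\in[0,1]$, give action $j$ the *score* $y_j+\gamma js/m$. Let $J(y,s)$ be the first action of minimum score, and let $\operatorname{gap}(y,s)$ be the smallest distance between the scores of two different actions. Since some $y_j$ is at most $1/m$,
$$y_{J(y,s)}\le 1/m+\gamma. \tag{1}$$

A *tie-breaker* is a map $s:\Delta^N\to[0,1]^N$. It defines a game with $NP$ agents $(i,\ell)$, arranged in *blocks* $i\in[N]$ and *columns* $\ell\in[P]$. Let $\hat y^\ell\in\Delta^N$ record the action frequencies in each block, leaving out column $\ell$. Agent $(i,\ell)$ gets utility $1$ if it plays its *target*
$$J\big(\hat y^\ell_i,\ s_i(\hat y^\ell)\big),$$
and $0$ otherwise. Each block thus plays a perturbed minority game [5]. Replacing one agent by a population in order to sharpen its incentives is a familiar device; see, for example, [7].

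Call block $i$ *$\eta$-tied at $y$* if $\operatorname{gap}(y_i,s_i(y))\le\eta$. The first lemma says that beating uniform play requires many ties. In it we allow correlation within a column. An agent's action is still independent of its target, so its regret is the nonnegative number $\max_j\Pr[\text{target}=j]-\Pr[\text{action}=\text{target}]$.

**Lemma 1** *Given $m,\gamma,\eta,\Lambda>0$, the following holds for all sufficiently large $P$ and all $N$. Suppose that*
$$\|s(y)-s(y')\|\le\Lambda\big(\|y-y'\|+1/P\big)\quad\text{for all }y,y', \tag{2}$$
*and that the columns act independently. Let $\bar y_i$ be the mean action distribution in block $i$, and let $y\in\Delta^N$ satisfy $|y-\bar y|\le1/P$. If at most $2\gamma N$ blocks are $\eta$-tied at $y$, then the average regret is at least $1-1/m-5\gamma$.*

**Proof:** Each coordinate of $\hat y^\ell$ averages $P-1$ independent indicators, and its mean is within $2/P$ of the corresponding coordinate of $y$. Hence $\mathbb E\|\hat y^\ell-y\|^2=O(1/P)$. By (2), also $\mathbb E\|s(\hat y^\ell)-s(y)\|^2=O(1/P)$.

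Let $e_{i\ell}$ be the probability that $|\hat y_i^\ell-y_i|>\eta/4$ or $|s_i(\hat y^\ell)-s_i(y)|>\eta/4$. By Markov's inequality, the average of the $e_{i\ell}$ is $O(1/P)$. Take $P\ge1/\gamma$ so large that this average is at most $\gamma/2$.

Suppose block $i$ is not tied, and put $J_i=J(y_i,s_i(y))$. With probability at least $1-e_{i\ell}$, every score moves by at most $\eta/2$, and then the target of $(i,\ell)$ is $J_i$. The regret of this agent is therefore at least
$$1-\Pr[(i,\ell)\text{ plays }J_i]-2e_{i\ell}.$$
By (1), the middle term averages over $\ell$ to at most $1/m+2\gamma$. Averaging over all blocks loses at most $\gamma$ for the errors and $2\gamma$ for the tied blocks. □

It remains to make ties hard to find. This task is similar in spirit to the approximate Sperner problem of Gao, Roghani, Rubinstein and Saberi [13], which asks for a point where a few colours out of many meet. Our tie-breakers have the form $s=\varphi(\theta)$, where $\theta$ is a message and $\varphi$ is a code.

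Call $\theta$ a *suspect at $y$* if $\operatorname{gap}(y_i,\varphi_i(\theta))\le2\eta$ for at least a $\gamma/2$ fraction of the indices $i$. Put
$$L=\lceil 2m^2/\gamma\rceil .$$

**Lemma 2**

*(a) For every $q$ and $\rho\in(0,1)$ there are $W$, $\eta>0$ and a rational linear map $\varphi:[0,1]^q\to[0,1]^W$ such that no $y\in\Delta^W$ has $L$ suspects at pairwise $|\cdot|$-distance at least $\rho$.*

*(b) For every $q$ and $\xi\in(0,1)$ there are constants $W$, $\eta>0$ and, for every $d$, an $O(1)$-Lipschitz map $\varphi:[0,1]^{qd}\to[0,1]^{Wd}$ such that no $y\in\Delta^{Wd}$ has $L$ suspects at pairwise $\|\cdot\|$-distance at least $\xi$.*

**Proof:** See Appendix A. □

The list size $L$ depends on neither the message length nor the accuracy. We may therefore choose both of these after $L$.

### 3.4 Replying to a List

A *weighted list* is a set of at most $L$ pairs $(a,w)$, where $a$ is a message and $w\in[0,1]$. Two lists are *$\xi$-close* if every $(a,w)$ with $w>\xi$ in either list has a partner $(a^*,w^*)$ in the other list with $\|a-a^*\|\le\xi$ and $w^*\ge w-\xi$.

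The next lemma is the main step. Each party sees only a list of messages that the other might be sending. It composes a single reply that varies continuously with that list. If both replies turn out to be on the lists, the fixed point problem has been solved.

**Lemma 3** *Given $\lambda\ge1$, $\epsilon>0$ and $L$, there are constants $q,T,\Lambda_0,\zeta>0$ such that the following holds for every $d$, with $M=[0,1]^{qd}$. There are maps $R^1,\dots,R^T:M\times M\to[0,1]^d$, and for every $\lambda$-Lipschitz $\beta:[0,1]^d\to[0,1]^d$ there is a map $\Phi_\beta$ from weighted lists in $M$ to $M$, such that:*

*(a) If $\mathcal A$ and $\mathcal A^*$ are $\xi$-close, then $\|\Phi_\beta(\mathcal A)-\Phi_\beta(\mathcal A^*)\|\le\Lambda_0\xi$.*

*(b) Suppose $(a,1)\in\mathcal A$, $(a',1)\in\mathcal A'$, $\|a-\Phi_\alpha(\mathcal A')\|\le\zeta$ and $\|a'-\Phi_\beta(\mathcal A)\|\le\zeta$. Then $(R^t(a,a'),R^t(a',a))$ is an $\epsilon$-solution for $(\alpha,\beta)$ for some $t$.*

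The idea is to divide a message into levels. At each level, the reply stores an answer to every listed message, using that message's earlier levels as the address. Two messages interfere only at the first level where they differ. Before that level they need the same answer, and after it they have different addresses.

**Proof:** Let $T=2L+1$, and choose $\rho\in(0,1)$ with $L\lambda\sqrt{2\rho}\le\epsilon/2$. Take a $\rho$-mixer of degree $C$ and an integer $Q\ge3/\rho$. For $t=1,\dots,T$, define recursively the grid
$$G_t=\{0,\tfrac1Q,\dots,1\}^{C(q_1+\dots+q_{t-1})},$$
and let $q_t$ be its number of points. In particular $q_1=1$. Put $q=q_1+\dots+q_T$.

A message $a$ consists of a table $a^t_v:G_t\to[0,1]$ for each level $t\in[T]$ and position $v\in[d]$. Its *key* at $(t,v)$ is
$$K_v^t(a)=\big(a^{h}_{v'}\big)_{h<t,\ v'\in\Gamma(v)},$$
which is a point of the cube spanned by $G_t$.

Define $R^t(a,e)_v$ by evaluating the table $a_v^t$ at the key $K^t_v(e)$, using multilinear interpolation in the grid cell. This is a convex combination of the entries $a^t_v(z)$ with $|z-K^t_v(e)|\le1/Q$. Its coefficients depend only on the levels of $e$ below $t$. By Section 2.3, $R^t$ is $O(1)$-Lipschitz.

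Let $\psi(z,K)=\operatorname{clip}(2-Q|z-K|)$, with $\psi=1$ at level 1, where keys are empty. Put
$$V^t(e,\theta)_{v,z}=\psi\big(z,K^t_v(e)\big)\cdot\beta\big(R^t(e,\theta)\big)_v .$$
This is an $O(1)$-Lipschitz function of $e$ and of the levels of $\theta$ below $t$. We can therefore define $\theta=\Phi_\beta(\mathcal A)$ one level at a time by
$$\theta^t_v(z)=\max_{(e,w)\in\mathcal A}\ w\,V^t(e,\theta)_{v,z}, \tag{3}$$
where an empty maximum is $0$.

*Part (a).* Let $\theta^*=\Phi_\beta(\mathcal A^*)$. Compare each term of (3) that has weight above $\xi$ with the term of its partner, and do the same with the lists exchanged. This gives, for all $v$ and $z$,
$$|\theta^t_v(z)-\theta^{*t}_v(z)|\le\xi+\sum\big|V^t(e,\theta)_{v,z}-V^t(e^*,\theta^*)_{v,z}\big|,$$
where the sum is over at most $2L$ pairs with $\|e-e^*\|\le\xi$. If the levels below $t$ differ by $O(\xi)$ in norm, then so does level $t$. Induction over the $T$ levels proves (a).

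*Part (b).* Say that a message $e$ on the list $\mathcal A$ *splits at level $t$* if $t$ is the first level at which $|e^t_v-a^t_v|>\rho$ for at least $\rho d$ positions $v$. Define splitting on $\mathcal A'$ in the same way, relative to $a'$. Each message splits at most once. As $T>2L$, we can fix a level $t$ at which no message on either list splits.

Let $\theta=\Phi_\beta(\mathcal A)$ and $p=\beta(R^t(a,\theta))$. Consider a position $v$ and a grid point $z$ with $|z-K^t_v(a)|\le1/Q$. The pair $(a,1)$ contributes exactly $p_v$ to (3). We claim that every listed $e$ contributes at most $p_v+E(e)_v$, where $E(e)\ge0$ does not depend on $z$ and $\|E(e)\|\le\lambda\sqrt{2\rho}$.

- Suppose $e$ split before level $t$. By the mixer property, $|K_v^t(e)-K_v^t(a)|>\rho\ge3/Q$ for all but $\rho d$ positions. At such positions $\psi(z,K^t_v(e))=0$. Let $E(e)$ be the indicator of the remaining positions, so that $\|E(e)\|\le\sqrt\rho$.
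- Otherwise, $|e_v^t-a_v^t|\le\rho$ for all but $\rho d$ positions. Then $\|R^t(e,\theta)-R^t(a,\theta)\|^2\le\rho^2+\rho\le2\rho$. Let $E(e)_v=|\beta(R^t(e,\theta))_v-p_v|$.

This proves the claim. Every entry used in computing $R^t(\theta,a)_v$ therefore lies between $p_v$ and $p_v+\sum_eE(e)_v$. Hence
$$\big\|R^t(\theta,a)-\beta(R^t(a,\theta))\big\|\le L\lambda\sqrt{2\rho}\le\epsilon/2 .$$
Replacing $\theta$ by $a'$ changes the left side by $O(\zeta)$. For a small enough constant $\zeta$ we obtain $\|R^t(a',a)-\beta(R^t(a,a'))\|\le\epsilon$. The same argument for $\mathcal A'$ and $\alpha$, at the same level, gives $\|R^t(a,a')-\alpha(R^t(a',a))\|\le\epsilon$. □

Our choice of a list will make small jumps as $y$ varies. The last lemma removes them.

**Lemma 4** *Let $Y$ be a compact convex subset of a Euclidean space. Suppose $F:Y\to[0,1]^D$ satisfies $\|F(y)-F(y')\|\le\xi$ whenever $\|y-y'\|\le\tau$. Then there is a $(2\xi/\tau)$-Lipschitz map $\tilde F:Y\to[0,1]^D$ with $\|\tilde F(y)-F(y)\|\le3\xi$ for all $y$.*

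**Proof:** See Appendix A. □

### 3.5 Proof of Theorem 3

Put $k=\lceil8/\delta\rceil$, $\gamma=1/k$ and $\mu=\min(m,k)$. We first build a minority game with $\mu$ actions, so Section 3.3 is used with $\mu$ in place of $m$. Since $\mu\le k$, all constants below can be bounded in terms of $\delta$ alone.

**Constants.** Apply Lemma 3 with $\lambda$ from Theorem 2, $\epsilon=\epsilon_0/2$ and $L=\lceil2\mu^2/\gamma\rceil$. Next choose $\xi\in(0,1)$ with
$$(3\Lambda_0+1)\sqrt k\,\xi\le\zeta. \tag{4}$$
Then apply Lemma 2(b), with this $\xi$, to the space $M^{k-1}=[0,1]^{q(k-1)d}$. This gives $W$, $\eta$ and $\varphi$.

**Lists.** For $y\in\Delta^{Wd}$ and $\Theta\in M^{k-1}$, define
$$w_y(\Theta)=\operatorname{clip}\Big(\frac{2}{\gamma Wd}\sum_i\operatorname{clip}\Big(2-\frac{\operatorname{gap}(y_i,\varphi_i(\Theta))}{\eta}\Big)-1\Big).$$
If $w_y(\Theta)>0$, then $\Theta$ is a suspect at $y$. If at least a $\gamma$ fraction of the gaps are at most $\eta$, then $w_y(\Theta)=1$. The weight is continuous in $\Theta$ and $O(1)$-Lipschitz in $y$. Choose a constant $\tau>0$ such that $\|y-y'\|\le\tau$ implies $|w_y(\Theta)-w_{y'}(\Theta)|\le\xi$ for all $\Theta$.

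Build a weighted list $\mathcal L(y)$ greedily. Among the points at distance at least $\xi$ from all earlier choices, take one of maximum weight $w_y$, and stop when none has positive weight. By Lemma 2(b), fewer than $L$ points are chosen. The greedy order ensures that

$$\text{every }\Theta\text{ with }w_y(\Theta)>0\text{ is within }\xi\text{ of a listed point of weight at least }w_y(\Theta). \tag{5}$$

It follows that $\mathcal L(y)$ and $\mathcal L(y')$ are $\xi$-close whenever $\|y-y'\|\le\tau$. The rule $\mathcal L$ is fixed in advance and involves no private input.

**The game.** There are $k$ *teams* of $Wd$ blocks each. Write $y^p$ for the part of $y$ that belongs to team $p$. For each $p'\ne p$, team $p$ holds a $\lambda$-Lipschitz map $f_{pp'}$ of $[0,1]^d$. Each pair of teams thus shares an instance $(f_{pp'},f_{p'p})$.

A message of team $p$ lies in $M^{k-1}$ and has one component for each other team. Let $\mathcal L_{p\to p'}(y)$ be the list obtained from $\mathcal L(y^p)$ by keeping the weights and the components addressed to $p'$. Taking a component stretches distances by at most $\sqrt k$. Define
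$$F_{pp'}(y^{p'})=\Phi_{f_{pp'}}\big(\mathcal L_{p'\to p}(y)\big).$$
By Lemma 3(a) and Lemma 4, $F_{pp'}$ is everywhere within $3\Lambda_0\sqrt k\,\xi$ of an $O(1)$-Lipschitz map $\tilde F_{pp'}$. Team $p$ uses the tie-breaker
$$s^p(y)=\varphi(\Theta_p(y)),\qquad \Theta_p(y)=\big(\tilde F_{pp'}(y^{p'})\big)_{p'\ne p}.$$
The combined tie-breaker is $O(1)$-Lipschitz, so Lemma 1 supplies a constant $P$. The utilities of team $p$ depend only on the maps that it holds.

**Ties reveal a solution.** Suppose more than a $2\gamma$ fraction of all blocks are $\eta$-tied at $y$. One team contains a $\gamma$ fraction of the blocks. So there are two teams $p$ and $p'$ in each of which at least a $\gamma$ fraction of the blocks are tied.

Then $w_{y^p}(\Theta_p(y))=1$. By (5), some point of weight 1 on $\mathcal L(y^p)$ is within $\xi$ of $\Theta_p(y)$. By (4), its component $a$ addressed to $p'$ satisfies
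$$\big\|a-\Phi_{f_{pp'}}(\mathcal L_{p'\to p}(y))\big\|\le\zeta .$$
The same holds with the teams exchanged. By Lemma 3(b), their instance has an $\epsilon$-solution among the *candidates*
$$\big(R^t(a,a'),R^t(a',a)\big),\qquad t\in[T],\quad a\text{ on }\mathcal L_{p\to p'}(y),\quad a'\text{ on }\mathcal L_{p'\to p}(y).$$
Each pair of teams has at most $TL^2$ candidates, and they depend only on $y$.

**Obtaining $n$ agents and $m$ actions.** Put $h=\lfloor\log_\mu m\rfloor$ and $d=2h\lfloor n/(2kWP)\rfloor$. For $n\ge n_0$ we have $d=\Theta(n\log m)$.

Merge the agents of the minority game in sets of $h$, each set lying within one team and one column. A merged agent has $m$ actions, which are mapped onto $[\mu]^h$, and it receives the mean of the $h$ utilities. Its $h$ targets are unaffected by its own action, so its regret is the mean of the $h$ regrets. Different columns remain independent. Finally, add agents with constant utility to bring the total to $n$. There are fewer than $2kWP\le\gamma n$ of these.

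Suppose at most a $2\gamma$ fraction of the blocks are tied at some $y$ with $|y-\bar y|\le1/P$. Then Lemma 1 gives
$$\bar r\ge1-1/\mu-6\gamma\ge1-1/m-7\gamma>1-1/m-\delta .$$
So whenever $\bar r\le1-1/m-\delta$, every such $y$ yields a candidate that solves the instance of some pair.

**Reduction to two parties.** Suppose a protocol with $B$ bits reaches $\bar r\le1-1/m-\delta$ with probability at least $\pi$ in every game. By the Arzelà–Ascoli theorem, there is a finite set $\mathcal F$ of $\lambda$-Lipschitz maps that approximates every such map uniformly within $\epsilon$. To solve the problem of Theorem 2 it is enough to find $\epsilon$-solutions for instances in $\mathcal F^2$.

Let the instance of Alice and Bob be drawn from any distribution $\nu$ on $\mathcal F^2$. Using public randomness, they assign it to a uniformly random pair $p<p'$ and draw the instances of all other pairs independently from $\nu$. Alice simulates team $p$, and Bob simulates everyone else. After running the protocol they announce $\bar y$, rounded within $1/P$, which takes $O(d)$ bits. They test each candidate for their pair with two more bits.

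All instances are independent draws from $\nu$, so the chosen pair is independent of the game and of the run. Alice and Bob therefore find a verified solution with probability at least $\pi/k^2$.

This holds for every $\nu$. By the minimax theorem, one public-coin protocol with $B+O(d)$ bits finds a verified solution with probability at least $\pi/k^2$ on every instance in $\mathcal F^2$. Repeating it $\lceil2k^2/\pi\rceil$ times raises the probability above $2/3$. Theorem 2 now gives
$$\lceil2k^2/\pi\rceil\,\big(B+O(d)\big)\ge2^{c_0d}.$$
Since $d=\Theta(n\log m)$, this fails for $B=m^{cn}$ and $\pi=m^{-cn}$ when $c$ is small and $n_0$ is large. □

## 4. Experts That See the Whole Game

Theorem 3 limits experts by what they know. We now let an expert read every agent's utility function, but require it to run in polynomial time.

### 4.1 Computational Hardness

In a *circuit game*, the utilities are computed by a given Boolean circuit. In a *graphical game* of degree $D$, the agents are the vertices of a graph of maximum degree $D$, and each utility is a table over the actions of the agent and its neighbours.

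Deligkas, Fearnley, Hollender and Melissourgos [7] proved that $1/2$ is the exact PPAD-hardness threshold for *maximum* regret in *two-action* graphical games. Deng, Li, Wang and Zhang [8] recently amplified hardness to every constant below one for games given by complete tables. In their setting the number of agents is constant and the number of actions grows. We obtain the exact threshold for each fixed $m$, and for average regret. Our starting point is the following.

**Theorem 4 (Rubinstein [21])** *There are constants $\lambda,\epsilon>0$ for which the following is PPAD-hard: given a $\lambda$-Lipschitz $f:[0,1]^d\to[0,1]^d$ that can be evaluated to any desired accuracy in polynomial time, find $x$ with $\|f(x)-x\|\le\epsilon$.*

For graphical games we use the PCP conjecture for PPAD of Babichenko, Papadimitriou and Rubinstein [3], in this form: *for some constants $\epsilon>0$ and $D$, it is PPAD-hard to reach $\bar r\le\epsilon$ in two-action graphical games of degree $D$.*

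**Theorem 5** *Fix $m\ge2$ and $\delta\in(0,1/2)$. Consider finding a joint strategy with $\bar r\le1-1/m-\delta$ in an $m$-action game with utilities in $\{0,1\}$.*

*(a) For circuit games, this problem is PPAD-hard.*

*(b) For all $\epsilon>0$ and $D$ there is a $D'$ such that reaching $\bar r\le\epsilon$ in two-action graphical games of degree $D$ reduces in polynomial time to this problem in graphical games of degree $D'$. Under the PCP conjecture for PPAD, the problem is therefore PPAD-hard at some constant degree.*

**Proof:** See Section 4.3. □

For $m=2$, the last conclusion of (b) is itself an instance of the conjecture. So the assumption cannot be removed without proving it.

### 4.2 An Experts Algorithm as a Decoder

The lists of Section 3 are global, and we have no efficient way to compute them. Here we use local lists, treat their entries as experts, and combine them by multiplicative weights [11]. Foster, Golowich and Kakade [9] earlier used an experts algorithm inside a hardness reduction to single out one component of a mixture. The method is unavailable in Section 3, because updating the weights would require the other party's private map.

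Let $f:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz and let $\epsilon>0$. Choose positive rationals $\gamma\le\delta/6$ and $\rho\le\min(\gamma,\epsilon^2/24)$. Take a $\rho$-mixer of degree $C$, and put $T=\lceil2\ln(CL)/\rho\rceil$. Apply Lemma 2(a) with $q=CT$ to obtain $W$, $\varphi$ and $\eta$, which we may take to be rational.

Fix a finite rational $\eta/4$-net $Z$ of $\Delta^W$ in the norm $|\cdot|$. For each $z\in Z$, Lemma 2(a) lets us fix $L$ rational points of $([0,1]^T)^C$ such that every suspect at $z$ is within $2\rho$ of one of them in that norm. These data have constant size.

The game has $d$ *groups* of $W$ blocks, and $y_b\in\Delta^W$ denotes the part of $y$ in group $b$. Given $y$, define a random *expert* $e=(e^1,\dots,e^T)\in[0,1]^T$ for each variable $v\in[d]$ as follows.

1. Choose $b\in\Gamma(v)$ uniformly.
2. Choose $z\in Z$ with probability proportional to $\max(0,\eta/2-|y_b-z|)$.
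3. Choose one of the $L$ points for $z$ uniformly. Its $C$ components correspond to $\Gamma(b)$. Let $e$ be the first component that corresponds to $v$.

Write $\mathbb E_v$ for expectation over this choice. For $t=1,\dots,T$, define $x^t,\theta^t\in[0,1]^d$ by
$$w_v^t(e)=\prod_{h<t}\Big(1-\tfrac12|e^h-\theta^h_v|\Big),\qquad x^t_v=\frac{\mathbb E_v[w_v^t(e)\,e^t]}{\mathbb E_v[w_v^t(e)]},\qquad \theta^t=\tilde f(x^t). \tag{6}$$
Here $\tilde f$ is an evaluation of $f$ with error at most $1/P$ and values in $[0,1]^d$. Group $b$ uses the tie-breaker $\varphi\big((\theta^t_v)_{v\in\Gamma(b),\,t\in[T]}\big)$.

**Lemma 5** *This tie-breaker satisfies (2) with a constant $\Lambda$ that is independent of $P$. If more than a $2\gamma$ fraction of the blocks are $\eta$-tied at $y$, then $\|x^t-\theta^t\|\le\epsilon/2$ for some $t$.*

**Proof:** The normalizing sum in step 2 is at least $\eta/4$, and the denominator in (6) is at least $2^{-T}$. By Section 2.3, $x^t$ is an $O(1)$-Lipschitz function of $y$ and $\theta^1,\dots,\theta^{t-1}$. Also $\|\tilde f(x)-\tilde f(x')\|\le\lambda\|x-x'\|+2/P$. Induction on $t$ gives (2).

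Call a group *heavy* if at least a $\gamma$ fraction of its blocks are tied. Under the hypothesis at least $\gamma d$ groups are heavy, so all but $\rho d$ variables have a heavy neighbour. Fix such a variable $v$ and a heavy $b\in\Gamma(v)$.

The message encoded by group $b$ is a suspect at every $z$ with $|z-y_b|\le\eta/2$, since moving from $y_b$ to $z$ changes each gap by at most $\eta$. So with probability at least $1/(CL)$, the expert satisfies $|e^t-\theta^t_v|\le2\rho$ for all $t$. With $S_t=\mathbb E_v[w^t_v(e)]$, this gives
$$S_{T+1}\ge(1-\rho)^T/(CL)\ge\exp(-2\rho T)/(CL).$$
On the other hand $S_1=1$, and Jensen's inequality gives $S_{t+1}\le S_t\big(1-\frac12|x^t_v-\theta^t_v|\big)$. Taking logarithms,
$$\sum_t|x^t_v-\theta^t_v|\le2\ln(CL)+4\rho T\le5\rho T .$$
Including the exceptional variables, the average of $|x_v^t-\theta^t_v|$ over all $v$ and $t$ is at most $6\rho$. Hence some $t$ has $\|x^t-\theta^t\|^2\le6\rho\le\epsilon^2/4$. □

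### 4.3 Proof of Theorem 5

Choose a constant $P\ge2/\epsilon$ that is large enough for Lemma 1, and form the minority game for the tie-breaker above. Computing a utility takes $T$ evaluations of $\tilde f$ and rational arithmetic, so the game has a polynomial-size circuit.

Given a rational joint strategy with $\bar r\le1-1/m-\delta$, run (6) at $y=\bar y$. By Lemma 1, more than a $2\gamma$ fraction of the blocks are tied. By Lemma 5, we find a $t$ with $\|x^t-\theta^t\|\le\epsilon/2$, and then $\|x^t-f(x^t)\|\le\epsilon$. Together with Theorem 4, this proves (a).

For (b), take a two-action graphical game of degree $D$, and let $x_v$ be the probability that agent $v$ plays action 1. Define
$$g_v(x)=u_v(1,x_{-v})-u_v(2,x_{-v}),\qquad f_v(x)=\operatorname{clip}\big(x_v+g_v(x)\big).$$
The map $f$ is $(2D+1)$-Lipschitz. If $g_v\ge0$, then
$$r_v=(1-x_v)g_v\le\min(1-x_v,\,g_v)=|f_v(x)-x_v|,$$
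and the case $g_v<0$ is symmetric. Thus $\bar r(x)\le\|f(x)-x\|$, and the reduction above applies with $\tilde f=f$.

Each step of (6) refers only to neighbours in the mixer or in the graph of the original game. The tie-breaker of a group therefore depends only on groups within distance $O(T)$ in the union of these two graphs. Each group has $WP$ agents, so the new game has constant degree. Its tables can be written down in polynomial time. □

## 5. Conclusion

We asked how much progress toward equilibrium can be guaranteed quickly in games with many agents. In the worst case, no constant improvement over uniform play can be guaranteed. The proofs rest on three constructions:

- Perturbed minority games, in which beating uniform play forces many ties, and many ties confine the tie-breaking message to a short list.
- A continuous reply to an unordered list, which preserves the hardness of a fixed point problem when neither party can identify the other's message.
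- A multiplicative-weights decoder, which does the same job locally and in polynomial time when the whole game is known.

Several questions remain. Our constant $c(\delta)$ is extremely small, and we have not determined the true exponent. The result for graphical games is conditional, and it would be interesting to know whether the threshold $1-1/m$ for maximum regret can be proved there unconditionally when $m\ge3$. Finally, these are worst-case results for large games, and they are consistent with the good performance of experts on the small games tested in [17]. They show that a general explanation of that performance must use some structure of the games being played.

## Appendix A. Codes and Smoothing

This appendix proves Lemmas 2 and 4. The first proof combines a Johnson-type count, polynomial evaluation codes, and the distance amplification of Alon, Bruck, Naor, Naor and Roth [1].

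**Proof of Lemma 2:** Let $\kappa=1/L^2$, and let $N$ be the number of coordinates of $\varphi$. Call two messages *separated* if $|\varphi_i(\theta)-\varphi_i(\theta')|>4m\eta/\gamma$ for all but $\kappa N$ indices $i$. We first show that no $y$ has $L$ pairwise separated suspects.

For a suspect $\theta$ and each index $i$ with $\operatorname{gap}(y_i,\varphi_i(\theta))\le2\eta$, select one pair of actions $j<j'$ whose scores are within $2\eta$. This gives a set of at least $\gamma N/2$ triples $(i,j,j')$. If two suspects share a triple, subtracting their score differences gives
$$\frac{\gamma(j'-j)}{m}\,|\varphi_i(\theta)-\varphi_i(\theta')|\le4\eta .$$
So separated suspects share at most $\kappa N$ triples. The sets of $L$ pairwise separated suspects would then cover at least
$$L\gamma N/2-L^2\kappa N/2\ge(m^2-\tfrac12)N$$
triples. But there are fewer than $m^2N/2$ triples in all. It remains to construct codes that separate distant messages.

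(a) Let $W=\lceil2q/\kappa\rceil$, and for $i\in[W]$ put
$$\varphi_i(\theta)=\frac1q\sum_{h=1}^q\theta_h\,(i/W)^{h-1}.$$
For $x\ne0$, at most $q-1$ of the numbers $\varphi_i(x)$ vanish. The $q$-th smallest of the numbers $|\varphi_i(x)|$ is thus a positive continuous function on the compact set $\{x\in\mathbb R^q:\rho\le|x|\le1\}$. Choose $\eta>0$ so that $4m\eta/\gamma$ is less than its minimum. Messages at distance at least $\rho$ are then separated, with at most $\kappa W/2$ exceptional indices.

(b) View a message as $(\theta_v)_{v\in[d]}$ with $\theta_v\in[0,1]^q$. Take a $\min(\xi^2/2,\kappa/2)$-mixer, of degree $C$. For each $b\in[d]$, encode $(\theta_v)_{v\in\Gamma(b)}$ by the code of part (a) with length $Cq$ and distance $\xi/2$. The concatenation of these encodings is $O(1)$-Lipschitz.

If $\|\theta-\theta'\|\ge\xi$, then $|\theta_v-\theta'_v|\ge\xi/2$ for at least $\xi^2d/2$ positions $v$. All but a $\kappa/2$ fraction of the $b$ have such a position as a neighbour. For each of those $b$, at most a $\kappa/2$ fraction of the indices are exceptional. Hence $\theta$ and $\theta'$ are separated. □

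**Proof of Lemma 4:** Let $Z\subseteq Y$ be a maximal set of points at pairwise distance at least $\tau$. For distinct $z,z'\in Z$, subdividing the segment between them gives
$$\|F(z)-F(z')\|\le\xi\big\lceil\|z-z'\|/\tau\big\rceil\le(2\xi/\tau)\,\|z-z'\| .$$
Kirszbraun's theorem [19] states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $F|_Z$ in this way, and clip each coordinate to obtain $\tilde F$. Every $y\in Y$ is within $\tau$ of some $z\in Z$, and $\tilde F(z)=F(z)$. Therefore
$$\|\tilde F(y)-F(y)\|\le\|\tilde F(y)-\tilde F(z)\|+\|F(z)-F(y)\|\le3\xi. \qquad\square$$
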